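\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Dr}{D_{\mathrm{reach}}}
\newcommand{\Ds}{D_{\mathrm{seq}}}
\newcommand{\vin}{v_{\mathrm{in}}}

\title{Optimal Spatial Compilation: Minimum Credit Depth\\ with Degree Three and Sublinearly Many Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deep computation is laid out in space, short wires can bring every state close to the loss. Prada, Matsumoto and Mali showed that the grid with $N=m^d$ sites carries a unit-range circuit of depth $N-1$ whose credit depth, the largest directed distance to the output, is $d(m-1)$. Their circuit has degree $2d$ and uses every grid edge, and its exponent $1/d$ is optimal. We determine the optimum itself and the wiring it requires. For all $d,m\ge2$, the minimum credit depth is $dm/2$ when $m$ is even and $2\lceil d(m-1)/4\rceil$ when $m$ is odd. For even $m\ge50d$ it is attained with degree three and only $O(N^{1-1/d})$ edges outside the backbone. The degree is the least possible, and so is the order of the edge count. We then remove the grid. At any range of at least three, every connected bounded-degree substrate has a degree-three compiler whose credit depth exceeds the light-cone bound by $k+O(\log N)$, using $O(N/k)$ extra edges. Given the settled states of this compiler, a local algorithm with bounded memory computes the exact gradient at every site. On the grid at range $\rho\ge3$ it takes $dm/\rho+O(\log N)$ rounds, and we show that $d(m-1)/\rho$ rounds are necessary even for the signs.
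\end{abstract}

\section{Introduction}

A learning rule that runs on physically local hardware must move information about the loss from site to site. On a chain of $N$ states this takes $N-1$ steps. If the chain is folded into $d$ dimensions, states that are far apart in the computation can be adjacent in space, and a short wire between them lets credit skip ahead.

Prada, Matsumoto and Mali \cite{pmm} formalized this as the \emph{spatial compilation problem}. A directed backbone is laid through all sites and short forward edges, called shortcuts, are added. The aim is to minimize the credit depth $\Dr$, the largest directed distance from a site to the output. Their main result has two halves. On the grid with $N=m^d$ sites, the snake order with every grid edge has $\Dr=d(m-1)$ \cite[Theorem~4.6]{pmm}. Conversely, local algorithms need $\Omega(N^{1/d})$ rounds to produce sign-correct gradients \cite[Theorem~4.9]{pmm}. They also give a planar Moore compiler with $\frac32N-2$ edges and measured credit depth $\sqrt N+2$.

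That result fixes the exponent but leaves the minimum undetermined. Both compilers spend a linear number of shortcuts, and both require a full grid. The two halves also concern different quantities: the upper bound gives the first arrival of credit, whereas the lower bound is about its correctness.

We address each of these points. The central construction is a unit-range compiler that, for every $d\ge2$ and even $m\ge50d$, has
\begin{equation}
\Ds=N-1,\qquad \Dr=\frac{dm}{2},\qquad \text{degree }3,\qquad |E|=N-1+O\bigl(N^{1-1/d}\bigr).
\end{equation}
No unit-range compiler on the grid has smaller credit depth, whatever its degree and edge count. None attains this depth with smaller degree or, for fixed $d$, with $o(N^{1-1/d})$ shortcuts. Table~\ref{tab:compare} gives the comparison.

\begin{table}[ht]
\centering\small
\caption{Unit-range compilers of depth $N-1$ on the grid, for fixed $d$ and even $m\ge50d$. Forward eccentricity is the largest directed distance from the input.}
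\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Compiler & Credit depth & Forward eccentricity & Degree & Shortcuts\\
\midrule
Snake \cite{pmm} & $d(m-1)$ & $d(m-1)$ & $2d$ & $(d-1-o(1))N$\\
Moore, $d=2$ \cite{pmm} & $m+2$ (measured) & -- & $4$ & $N/2-1$\\
Theorem~\ref{thm:cubic} & $dm/2$ & $dm/2+O(\log m)$ & $3$ & $O(N^{1-1/d})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The exact solution of the unit-range compilation problem on the grid, for all $d,m\ge2$ and every prescribed output site (Theorem~\ref{thm:exact}).
\item A degree-three compiler that attains the optimum with $O(N^{1-1/d})$ shortcuts (Theorem~\ref{thm:cubic}), and the tight count $\Theta(N/D)$ for every larger credit depth $D$ (Corollary~\ref{cor:tradeoff}).
\item A degree-three compiler for every connected substrate at range $\rho\ge3$, with optimal leading term (Theorem~\ref{thm:universal}).
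\item Upper and lower bounds on the rounds needed for correct gradients, which agree on the grid up to an additive $O(\log N)$ (Corollary~\ref{cor:rounds}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:grid} treats the grid, Section~\ref{sec:universal} arbitrary substrates, and Section~\ref{sec:credit} exact gradients. Section~\ref{sec:discussion} states the limits of the results. The two inductive lemmas of Section~\ref{sec:grid} are proved in the appendix.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Locality bounds.}
The model and the compilation problem are those of \cite{pmm}, which builds on realizable circuit complexity \cite{pm} and on Vit\'anyi's wire-length bounds \cite{vitanyi}. Our round lower bound is an indistinguishability argument in the style of distributed computing \cite{linial}, as is theirs. We change one weight where they change the target.

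\medskip\noindent\textbf{Orderings of grids.}
Itai, Papadimitriou and Szwarcfiter \cite{ips} characterized the endpoints of Hamiltonian paths in rectangles, using a coloring obstruction and the removal of boundary strips. Orderings whose prefixes preserve distances were studied by Chepoi \cite{chepoi}, and under Cartesian products by Khalifeh, Sagan and Zahedi \cite{ksz}. Lemma~\ref{lem:growth} asks for a Hamiltonian path that preserves distances to a prescribed site. For a corner site it is the monotone-edge lemma of \cite{pmm}, whose reflected product we reuse.

\medskip\noindent\textbf{Sparse graphs of low degree.}
Grid spanners \cite{ls}, degree- and diameter-bounded subgraphs of the mesh \cite{hashimoto}, and shallow geometric trees \cite{es} all trade degree against distance. They are undirected and need not contain a Hamiltonian path. In a compiler the backbone takes two edges at almost every site, and every route must follow its order.

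\medskip\noindent\textbf{Tree traversals.}
Sekanina \cite{sekanina} and Karaganis \cite{karaganis} proved that the cube of a connected graph is Hamiltonian-connected. A Hamiltonian path can be obtained by alternating preorder and postorder on a spanning tree \cite[\S7.2.1.6]{knuth}. Section~\ref{sec:universal} modifies this traversal along the heavy paths of Sleator and Tarjan \cite{st}, so that the backbone approaches the root at full range.

\medskip\noindent\textbf{Parallel differentiation.}
Composing Jacobians to shorten backpropagation is known \cite{naumov,bppsa}, and the algorithm of Section~\ref{sec:credit} is a form of tree contraction \cite{mr}. For a chain on a mesh, $O(N^{1/d})$ rounds already follow from classical prefix computation \cite{leighton}. What we add is a layout that permits the contraction on every substrate, with shortcuts present, and with the optimal leading constant on the grid.

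\section{Preliminaries}
\label{sec:prelim}

\subsection{Substrates and admissible graphs}
A \emph{substrate} is a connected graph $\Gamma$ on $N\ge2$ sites, with graph distance $\dist$. We write $\ecc(o)=\max_v\dist(v,o)$. The \emph{grid} is $\{0,\dots,m-1\}^d$ with its unit edges, so that $\dist$ is the $\ell_1$ distance used in \cite{pmm}. We write $|v|=\|v\|_1$, and $e_j$ for the $j$th unit vector.

\begin{definition}[Admissible graph]
An \emph{admissible graph} of range $\rho$ consists of a directed path through all sites, the \emph{backbone}, and further edges, the \emph{shortcuts}, each directed from an earlier site to a later one. Every edge joins sites at distance at most $\rho$. The first site is the input $\vin$ and the last is the output $o$.
\end{definition}

The longest directed path of an admissible graph has length $\Ds=N-1$. Let $\hop(u,v)$ be the length of a shortest directed path from $u$ to $v$. The \emph{credit depth} is $\Dr=\max_v\hop(v,o)$. Since an edge covers distance at most $\rho$,
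\begin{equation}
\Dr\ge\ecc(o)/\rho.
\label{eq:cone}
\end{equation}
Degree counts both incoming and outgoing edges. A site is \emph{free} if it meets no shortcut. If the shortcuts form a matching, the degree is at most three. We write $\to$ for backbone edges and $\Rightarrow$ for shortcuts.

\subsection{Local algorithms and settled credit}
Each site $v$ has a state $h_v=f_v(h_{\operatorname{pa}(v)};\theta_v)\in\mathbb R^H$ computed from its parents, and the loss is $\ell(h_o,y)$. The states are \emph{settled} when all these equations hold. With $J_{w\leftarrow v}=\partial f_w/\partial h_v$, the settled adjoints are
\begin{equation}
a_o=\nabla_{h_o}\ell,\qquad a_v=\sum_{(v,w)\in E}J_{w\leftarrow v}^\top a_w\quad(v\ne o),
\label{eq:adjoint}
\end{equation}
and $\nabla_{\theta_v}\ell=(\partial f_v/\partial\theta_v)^\top a_v$.

In each round of a \emph{$\rho$-local algorithm}, a site updates its memory from the memories within distance $\rho$. At round $0$, site $v$ holds $\theta_v$ and the settled states of itself and its parents, and $o$ also holds $y$. The graph is known to all sites.

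\section{Spatial Compilation on the Grid: Optimal Depth with Optimal Wiring}
\label{sec:grid}

Throughout this section the substrate is the grid, $d,m\ge2$, and $\rho=1$. We first find the optimum, then attain it with sparse wiring, and finally show that this wiring is needed.

\subsection{The exact optimum}
Call a site $o$ of a box \emph{feasible} if the box has an even number of sites or $o$ is at even distance from a corner. A Hamiltonian path can end only at a feasible site. Indeed, it alternates between the two classes of the bipartition, and in an odd box the larger class contains the corners.

A \emph{growth order from $o$} is a Hamiltonian path starting at $o$ in which every other site has an earlier neighbor that is one unit closer to $o$.

\begin{lemma}[Growth orders]
\label{lem:growth}
The grid has a growth order from every feasible site.
\end{lemma}
The proof grows rectangles one side at a time and is given in Appendix~\ref{app:growth}.

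\begin{theorem}[Exact credit depth]
\label{thm:exact}
For every feasible $o$ there is an admissible graph with output $o$, fewer than $N/2$ shortcuts, and $\hop(v,o)=\dist(v,o)$ for all $v$. The minimum credit depth with output $o$ is therefore $\ecc(o)$. The minimum over all outputs is
\begin{equation}
\frac{dm}{2}\quad\text{for even }m,\qquad
2\Bigl\lceil\frac{d(m-1)}4\Bigr\rceil\quad\text{for odd }m.
\end{equation}
\end{theorem}

\begin{proof}
Use a reversed growth order as the backbone. At each site whose backbone edge moves away from $o$, add a shortcut to a later neighbor closer to $o$. There are $(N-1-\dist(\vin,o))/2$ such sites. Every $v\neq o$ now has an out-edge toward $o$, so $\hop(v,o)=\dist(v,o)$, which is optimal by \eqref{eq:cone}.

It remains to minimize $\ecc(o)=\sum_j\max(o_j,m-1-o_j)$ over feasible sites. For even $m$ every site is feasible and the minimum is $dm/2$. For odd $m$ we have $\ecc(o)\equiv|o|\pmod 2$, so $o$ is feasible exactly when $\ecc(o)$ is even. Finally, $\ecc$ takes every integer value from $d(m-1)/2$ to $d(m-1)$.
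\end{proof}

The same count shows that $\hop(v,o)=\dist(v,o)$ for all $v$ forces about $N/2$ shortcuts. A sparse compiler must therefore allow detours. Only sites near the corners of the grid are nearly as far from $o$ as the optimum permits, and the next construction lets the detours grow with the distance from the corners.

\subsection{Upper bound: the degree-three compiler}
We cut the grid into $2^d$ boxes that meet at the output, and fill each with the following module.

\begin{lemma}[Corner modules]
\label{lem:module}
Let $d\ge2$, $L\ge4$ and $\nu\ge11L$. Let $n_1,\dots,n_d\in[\nu,\nu+2]$ be odd, and let $B=\prod_j\{0,\dots,n_j\}$. For any directions $p\ne q$ there is a unit-range admissible graph on $B$, a \emph{$(p,q)$-module}, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the shortcuts form a matching of size $O(|B|/\nu)$, with an absolute constant;
\item the backbone begins with the free sites $e_p,2e_p,3e_p$ and ends with the \emph{spine} $n_qe_q,\dots,e_q,0$, whose sites $te_q$ with $t<L$ are free;
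\item $\hop(v,0)\le|n|$ for every $v$, and $\hop(e_p,0)\le20d+4L$;
\item $\hop(e_p,v)\le|n|+O_d(L+\log\nu)$ for every $v$;
\item if $d\ge3$, then for one prescribed $r\notin\{p,q\}$ the backbone contains
\[
3e_r\to2e_r\to e_r\to e_r+e_q\to2e_r+e_q\to3e_r+e_q,
\]
and the four inner sites of this path are free.
\end{enumerate}
\end{lemma}
The bound $|n|$ in (c) is the distance from the far corner to $0$, so nothing is lost inside a module. The proof is in Appendices~\ref{app:fold} and~\ref{app:module}.

\begin{theorem}[Degree-three compiler]
\label{thm:cubic}
Let $d\ge2$ and let $m\ge50d$ be even. The grid has a unit-range admissible graph such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Ds=N-1$ and $\Dr=dm/2$;
\item $\hop(\vin,v)\le dm/2+O_d(\log m)$ for every $v$;
\item the degree is at most three, and there are $O(N^{1-1/d})$ shortcuts, with an absolute constant.
\end{enumerate}
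\end{theorem}

\begin{proof}
Put $h=m/2$ and $o=(h,\dots,h)$, so that $\ecc(o)=dh$. Cut each axis between $h-1$ and $h$ if $h$ is even, and between $h$ and $h+1$ if $h$ is odd. Label the resulting boxes by $w\in\{0,1\}^d$, with $w_j=0$ on the side of $o$.

Give each box local coordinates that start at $0$ next to the cuts. It then has the form in Lemma~\ref{lem:module}, with $\nu=h-2$ and some vector $n^w$. Its origin is at distance $|w|$ from $o$. Its far corner is at distance $|n^w|+|w|$, so
\begin{equation}
|n^w|+|w|\le dh.
\label{eq:budget}
\end{equation}
If two labels differ only in coordinate $j$, their sites with the same local position $v$ are adjacent whenever $v_j=0$. Take $L=\max(4,d+1)$. Then $\nu\ge25d-2\ge11L$.

\smallskip\noindent\emph{The plane.}
Let $d=2$. Traverse the boxes $00,10,11,01$ with modules of types $(1,2)$, $(2,1)$, $(1,2)$, $(2,1)$, omitting their origins. The last site of each of the first three boxes is adjacent to the first site of the next. Then visit the origins in the order $01,11,10,00$.

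Add a shortcut from the last site of each of the first three boxes to its origin, and one from the origin of $01$ to $o$. All degrees are at most three. Every site reaches its own origin within $|n^w|$ steps, and that origin reaches $o$ in $|w|$ steps. Thus \eqref{eq:cone} and \eqref{eq:budget} give (i). By (c) each box can be crossed in $O(1)$ steps, so (d) gives (ii). The count in (iii) follows from (a). From now on let $d\ge3$.

\smallskip\noindent\emph{The backbone.}
Number the labels $0,\dots,2^d-1$ by the reflected binary Gray code, with coordinate $1$ changing most slowly. Consecutive labels differ in one coordinate. The labels whose first $j$ coordinates vanish are exactly those numbered below $2^{d-j}$.

Let $c_i=0,1,2,1$ for $i\equiv0,1,2,3\pmod4$, respectively. We traverse box $i$ from $c_{i+1}e_1$ to $c_ie_1$, by deleting the edge $c_ie_1\to c_{i+1}e_1$ from one of two Hamiltonian cycles.
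\begin{itemize}[itemsep=0pt]
\item If $i\equiv0,1$, close a $(1,d)$-module with the edge $0\to e_1$. This cycle contains $0\to e_1\to2e_1$.
\item If $i\equiv2,3$, close a $(2,d)$-module, taken with $r=1$, with the edge $0\to e_2$. Replace the path in (e) by the edge $3e_1\to3e_1+e_d$. Move its four inner sites into the edge $e_d\to0$, which becomes
\[
e_d\to e_1+e_d\to2e_1+e_d\to2e_1\to e_1\to0.
\]
\end{itemize}
Only free sites have been moved in the order, so all shortcuts still point forward.

Concatenate the boxes in decreasing order of $i$. Box $i$ ends, and box $i-1$ starts, at local position $c_ie_1$. These two sites are adjacent if the labels differ in a coordinate other than $1$. Coordinate $1$ changes only at $i=2^{d-1}$, where $c_i=0$, so they are adjacent then too. The backbone ends at $o$.

\smallskip\noindent\emph{Merging the spines.}
For $w\ne0$, let $j$ be its first nonzero coordinate. Add a shortcut from position $(d-j)e_d$ of box $w$ to the same position of box $w-e_j$. This position has $j$th coordinate $0$, so the edge has unit length. It points forward by the numbering of the labels.

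Box $w$ sends its shortcut at spine height $d-j$ and receives one at each height $d-j'$ with $j'<j$. Box $0$ receives one at each height below $d$. These sites are distinct and were free. The shortcuts therefore still form a matching, of size $O(N/m)+2^d=O(N/m)$. This proves (iii).

Every spine is intact down to height $1$. In the boxes numbered $0$ and $1$, which are the only ones merged at height $0$, it is intact down to $0$. Descending the spines and taking each new shortcut on the way leads from position $Le_d$ of box $w$ to $o$ in exactly $L+|w|$ steps.

\smallskip\noindent\emph{Distances.}
Call a site \emph{special} if it is a spine site below height $L$, one of the four moved sites, or the site $e_1$ of a box with $i\equiv1$. A box has at most $L+4$ special sites. Its other sites, the \emph{ordinary} ones, form a single stretch of the backbone ending at $Le_d$. Directed distances between them are no larger than in the module.

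In the module, every path from an ordinary site to $0$ ends with the $L$ spine edges below $Le_d$. By (c) and \eqref{eq:budget}, an ordinary site therefore reaches $o$ within $(|n^w|-L)+(L+|w|)\le dh$ steps.

From a special site, at most $2L+8$ backbone steps lead either to $o$ or to the first ordinary site of some box. That site is the input of its module or the only out-neighbor of the input. By (c), the total distance is at most
\[
(2L+8)+(20d+4L)+d=27d+14\le dh.
\]
With \eqref{eq:cone}, this proves (i). By (c) again, every box can be crossed in $O(d)$ steps. So $\vin$ reaches all special sites, and the first ordinary site of every box, in $O_d(1)$ steps. Now (d) gives (ii).
\end{proof}

\subsection{Lower bound: the cost in wires}

\begin{proposition}[Degree and shortcuts]
\label{prop:wires}
On any substrate and at any range, an admissible graph with $s$ shortcuts satisfies $(s+1)\Dr\ge N-1$. If its degree is at most two, then $\Dr\ge N-2$.
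\end{proposition}

\begin{proof}
Choose a tree of shortest paths into $o$. If a leaf is not the input, its backbone predecessor leaves by a shortcut in this tree. Hence there are at most $s+1$ leaves. The paths from them cover all $N-1$ sites other than $o$, and each covers at most $\Dr$. At degree two the only possible shortcut is $\vin\Rightarrow o$, so the second site needs $N-2$ steps.
\end{proof}

\begin{corollary}[Depth against wiring]
\label{cor:tradeoff}
Let $d\ge2$, let $m\ge50d$ be even, and let $D$ be an integer with $dm/2\le D\le N-2$. The least number of shortcuts in a unit-range admissible graph on the grid with $\Dr\le D$ lies between $(N-1)/(2D)$ and $O(dN/D)$. The upper bound holds with degree three.
\end{corollary}

\begin{proof}
At least one shortcut is needed, so $2s\ge s+1\ge(N-1)/D$. For $D\le dm$ the upper bound is Theorem~\ref{thm:cubic}.

For $D>dm$, run its construction with the modules of Remark~\ref{rem:variant}. Every site then has a route to $o$ of length at most $dm/2$ that uses $O(d)$ shortcuts. Put $k=D-dm/2\ge D/2$. Select every $k$th backbone site, counting back from $o$, and keep only the shortcuts on the routes of these sites. There are $O(dN/k)$ of them, and every site is fewer than $k$ backbone steps from a selected site or from $o$.
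\end{proof}

\section{Spatial Compilation on Arbitrary Substrates}
\label{sec:universal}

An irregular substrate need not have a backbone of range two. Take a center with five legs of length two. Each tip is within range only of its neighbor and the center, and at least three tips would be interior to the backbone, giving the center three backbone edges. We show that range three always suffices, and that it permits nearly optimal credit depth.

Fix an integer $\rho\ge3$ and any site $o$. Let $\kappa$ be the largest number of sites in a ball of radius $\rho$. It is bounded when $\rho$ and the degree of $\Gamma$ are bounded.

\subsection{The heavy-path backbone}
Take a breadth-first tree rooted at $o$, and let $T_v$ be the subtree at $v$. At each site choose a child with a largest subtree as \emph{heavy}, call the others \emph{light}, and order the children with the heavy one last. The edges to heavy children partition the sites into heavy paths.

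Label the sites \emph{early} or \emph{late} from the root down. The root is late, and a light child has the label opposite to its parent. On a heavy path $x_0,x_1,\dots$, the late sites are those with index $0$ modulo $\rho$ if $x_0$ is late, and those with index $1$ modulo $\rho$ if $x_0$ is early. In particular, all children of a late site are early.

List $T_v$ by listing the subtrees of the children in order, with $v$ before them if it is early and after them if it is late.

\begin{lemma}[Range of the backbone]
The list of $T_o$ ends at $o$, and consecutive sites are at distance at most $\rho$.
\end{lemma}

\begin{proof}
The first site of $T_c$ is $c$ or a child of $c$, and it is $c$ when $c$ is early. The last site is found by descending the heavy path from $c$ to the first late site or leaf. It is at most $\rho-1$ below $c$, at most $1$ below if $c$ is light, and equal to $c$ if $c$ is late.

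There are three kinds of consecutive pairs. An early site and the first site below it are at distance at most $2$. A late site and the last site below it are at distance at most $\rho$. Otherwise the pair is the last site of $T_c$, for a light child $c$, and the first site of $T_{c'}$ for its next sibling. If their parent is early then $c$ is late, and if their parent is late then $c'$ is early. In both cases the distance is at most $3$.
\end{proof}

For $v\ne o$, let $\pi(v)$ be the nearest late proper ancestor of $v$, and call $v$ a \emph{member} of $\pi(v)$. The \emph{block} $I_v$ is $T_v$ if $v$ is late and $\{v\}$ if $v$ is early. We use three facts.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item A late site $x$ has fewer than $\kappa$ members, all within distance $\rho$. This holds because a run of early sites on a root path lies on one heavy path, and so has at most $\rho-1$ sites.
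\item If the members of $x$ are $v_1,\dots,v_g$ in order, then $I_x$ is listed as $I_{v_1},\dots,I_{v_g},x$. Each $I_{v_i}$ ends at $v_i$, and $v_1$ is the first child of $x$.
\item Let $y$ be late and $x=\pi(y)$. If they lie on one heavy path, then $y\to x$ is a backbone edge that moves exactly $\rho$ closer to $o$. Otherwise $|I_x|\ge2|I_y|$, and we call the step $y\mapsto x$ \emph{slow}. At most $\log_2N$ slow steps occur on the way to $o$.
\end{enumerate}
The \emph{bypass} of $x$ is the edge from $v_1$ to $x$. The bypasses form a matching, since each joins a late site to one of its early children. A block whose bypass is present can be entered and crossed in at most two steps.

\subsection{Upper bound: a sparse set of bypasses}

\begin{theorem}[Universal compiler]
\label{thm:universal}
For every substrate, site $o$, and integers $\rho\ge3$ and $2\le k\le N$, there is an admissible graph with output $o$, range $\rho$, degree at most three and at most $2\kappa N/k$ shortcuts, in which
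\begin{equation}
\hop(v,o)\le\frac{\dist(v,o)}{\rho}+k+2\kappa(1+\log_2N)\qquad\text{for every }v.
\end{equation}
\end{theorem}

\begin{proof}
Give each site the weight $W(v)=\lfloor|I_v|/k\rfloor$. Early sites have weight $0$, and the weights of the members of $x$ sum to at most $W(x)$. \emph{Mark} $x$ if $W(x)$ is positive and exceeds the weight of each member. Keep the bypasses of the marked sites and of their late members.

A block $I_x$ of positive weight contains at most $2W(x)-1$ marked sites, by induction. This is clear if no member has positive weight. If exactly one member $y$ does, then $x$ is unmarked or $W(y)\le W(x)-1$. If two or more do, the count is at most $1+\sum_y(2W(y)-1)\le2W(x)-1$. Thus at most $2N/k$ sites are marked, and (F1) gives the number of shortcuts.

Given $v$, let $x$ be its nearest ancestor of positive weight, possibly $v$ itself. We claim that $\hop(v,x)\le k+2\kappa$, and may assume $v\ne x$.

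If $x$ is marked, then $v$ lies in the block of a member of weight $0$. Fewer than $k$ backbone steps reach that member, and at most $2\kappa$ more cross the remaining blocks to $x$. If $x$ is unmarked, let $z$ be a lowest site of $T_x$ with $W(z)=W(x)$. Then $z$ is marked, $v\notin I_z$, and $|I_x\setminus I_z|<k$. Following the backbone and bypassing $I_z$ reaches $x$ within $k+2$ steps. This proves the claim.

Now go from $x$ to $o$ by iterating $\pi$. Consider a slow step from $y$. We have $W(\pi(y))\ge2W(y)>W(y)$, and every other member of $\pi(y)$ has weight at most $W(\pi(y))-W(y)$. So $\pi(y)$ is marked, and the step costs at most $2\kappa$ edges. By (F3) there are at most $\log_2N$ slow steps. There are at most $\dist(v,o)/\rho$ other steps, each costing one edge.
\end{proof}

\begin{corollary}[Credit depth of every substrate]
For bounded $\rho\ge3$ and $\kappa$, the minimum credit depth with output $o$ and at most $s$ shortcuts is
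\[
\Theta\Bigl(\ecc(o)+\frac{N}{s+1}\Bigr).
\]
If $\log N+N/s=o(\ecc(o))$, it is $(1+o(1))\ecc(o)/\rho$. Degree three suffices in both statements.
\end{corollary}

\begin{proof}
The lower bounds are \eqref{eq:cone} and Proposition~\ref{prop:wires}. For $s<2\kappa$ use the backbone alone. Otherwise apply Theorem~\ref{thm:universal} with $k=\max(2,\lceil2\kappa N/s\rceil)$, and note that $N\le\kappa^{\ecc(o)}$.
\end{proof}

For a connected subset of $\mathbb Z^d$ we have $\ecc(o)=\Omega(N^{1/d})$, so in fixed dimension the logarithmic term is always negligible.

\section{Exact Credit Beyond Reachability}
\label{sec:credit}

Small credit depth does not make the arriving credit correct. The adjoint prediction dynamics of \cite{pmm} iterate \eqref{eq:adjoint} from zero. If the shortcut weights vanish, the input receives nothing before the $N$th iterate. The nested blocks of Section~\ref{sec:universal} allow a faster exact computation.

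\begin{theorem}[Exact settled gradients]
\label{thm:gradient}
On the graph of Theorem~\ref{thm:universal}, for any differentiable $f_v$ and $\ell$, a $\rho$-local algorithm computes $\nabla_{\theta_v}\ell$ at every site $v$ within
\[
2\ecc(o)/\rho+2\log_2N+2
\]
rounds. Besides its initial data and its gradient, each site stores $O(\kappa)$ matrices of size $H\times H$.
\end{theorem}

\begin{proof}
The only edge that can enter a block $I_v$ from outside is the backbone edge into its first site. Let $M_v$ be the derivative of $h_v$ with respect to the state carried by that edge, and set $M_v=0$ if the block contains the input. If $I_v=\{v\}$, then $v$ knows $M_v$ at round $0$.

Let $x$ have members $v_1,\dots,v_g$. Let $J'$ be the Jacobian of its bypass if that is a shortcut of the graph, and $0$ otherwise. Edges leave a block only from its last site. By (F2) and the chain rule, the total derivative of $h_x$ with respect to $h_{v_i}$ is
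\[
P_{v_i}=J_{x\leftarrow v_g}M_{v_g}\cdots M_{v_{i+1}}+\mathbf 1_{i=1}J'.
\]
Every path from $v_i$ to $o$ passes through $x$, and $v_1$ is the first site of $I_x$. Hence
\begin{equation}
M_x=P_{v_1}M_{v_1},\qquad a_{v_i}=P_{v_i}^\top a_x.
\end{equation}
Compute the matrices from the leaves to the root of the tree defined by $\pi$, storing each $P_{v_i}$ at $x$. Then compute the adjoints from the root to the leaves. By (F1) each level of each pass takes one round. By (F3) the tree has height at most $\ecc(o)/\rho+\log_2N+1$.
\end{proof}

\begin{theorem}[Diameter lower bound]
\label{thm:diameter}
Fix any admissible graph. Suppose that, on every scalar affine network on this graph with squared loss, a $\rho$-local algorithm holds after $K$ rounds an estimate $\hat g_v$ with $\langle\hat g_v,\nabla_{\theta_v}\ell\rangle>0$ at each site of nonzero gradient. Then $K\ge\diam(\Gamma)/\rho$.
\end{theorem}

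\begin{proof}
Choose $u$ and $w$ at distance $\diam(\Gamma)$, with $u$ earlier on the backbone. Let each $f_v$ be a bias plus a weighted sum of the parent states. Set the input, all biases and all shortcut weights to $0$, and take $\ell=\frac12(h_o+1)^2$. Give the backbone edge into $w$ the weight $\pm1$, and all other backbone edges the weight $1$.

In both instances all settled states are $0$, so the initial memories differ only at $w$. The gradient at $u$ is $\pm1$ in the bias coordinate and $0$ elsewhere. By induction on $K$, the memory of $u$ depends only on initial memories within distance $K\rho$. If $K\rho<\dist(u,w)$, its estimate is the same in both instances and is wrong in one.
\end{proof}

Taking a central output gives the following.

\begin{corollary}[Rounds for correct credit]
\label{cor:rounds}
On the grid at range $\rho\ge3$, sign-correct credit needs at least $d(m-1)/\rho$ rounds on every admissible graph. On a degree-three admissible graph, exact credit takes at most $dm/\rho+2\log_2N+2$ rounds.
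\end{corollary}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Scope of the bounds.}
The exact optimum holds for all $d,m\ge2$. The sparse degree-three construction at unit range is proved only for even $m\ge50d$, a threshold we have not optimized. Section~\ref{sec:credit} assumes settled forward states and exact arithmetic. It does not accelerate the nonlinear forward pass, and it exchanges matrices where adjoint prediction dynamics exchange vectors. We make no claim about the accuracy of trained networks.

\medskip\noindent\textbf{When the clock starts.}
Theorem~\ref{thm:diameter} counts rounds from the moment the parameters are set. If target-independent work is free, the upward pass of Theorem~\ref{thm:gradient} can be done beforehand. Then $\ecc(o)/\rho+\log_2N+1$ rounds suffice after the target appears. This matches the per-site light cone $\dist(v,o)/\rho$ of \cite{pmm} up to the logarithmic term.

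\medskip\noindent\textbf{Open problems.}
We do not know whether Theorem~\ref{thm:cubic} extends to odd $m$, with the optimum of Theorem~\ref{thm:exact} in place of $dm/2$. The leading constant in the number of shortcuts is also undetermined. Our results show that the measured Moore value $\sqrt N+2$ is two above the optimum, but they do not prove that identity for all sizes.

\section{Conclusion}

The unit-range compilation problem on the grid has an exact solution, about half the credit depth of the snake order. On large even grids it needs only three edges at any site and $\Theta(N^{1-1/d})$ shortcuts in each fixed dimension. At range three the grid can be replaced by any connected substrate of bounded degree, and the resulting layout supports exact settled gradients in a number of rounds governed by distance alone.

\begin{thebibliography}{99}\small
\bibitem{pmm} B. Prada, S. Matsumoto and A. A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139, 2026.
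\bibitem{pm} B. Prada and A. Mali. Realizable circuit complexity: Embedding computation in space--time. arXiv:2509.19161, 2025.
\bibitem{vitanyi} P. M. B. Vit\'anyi. Locality, communication, and interconnect length in multicomputers. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{ips} A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter. Hamilton paths in grid graphs. \emph{SIAM J. Comput.} 11, 1982.
\bibitem{chepoi} V. Chepoi. On distance-preserving and domination elimination orderings. \emph{SIAM J. Discrete Math.} 11, 1998.
\bibitem{ksz} M. H. Khalifeh, B. E. Sagan and E. Zahedi. Distance preserving graphs and graph products. arXiv:1507.04800, 2015.
\bibitem{ls} A. L. Liestman and T. C. Shermer. Grid spanners. \emph{Networks} 23, 1993.
\bibitem{hashimoto} S. Hashimoto. Sharper lower bounds in the maximum degree and diameter bounded subgraph problem in the mesh. arXiv:1211.7128, 2012.
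\bibitem{es} M. Elkin and S. Solomon. Narrow-shallow-low-light trees with and without Steiner points. \emph{ESA}, 2009.
\bibitem{sekanina} M. Sekanina. On an ordering of the set of vertices of a connected graph. \emph{Publ. Fac. Sci. Univ. Brno} 412, 1960.
\bibitem{karaganis} J. J. Karaganis. On the cube of a graph. \emph{Canad. Math. Bull.} 11, 1968.
\bibitem{knuth} D. E. Knuth. \emph{The Art of Computer Programming}, Vol.~4A. Addison-Wesley, 2011.
\bibitem{st} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem{naumov} M. Naumov. Parallel complexity of forward and backward propagation. arXiv:1712.06577, 2017.
\bibitem{bppsa} S. Wang, Y. Bai and G. Pekhimenko. BPPSA: Scaling back-propagation by parallel scan algorithm. \emph{MLSys}, 2020.
\bibitem{mr} G. L. Miller and J. H. Reif. Parallel tree contraction and its application. \emph{FOCS}, 1985.
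\bibitem{leighton} F. T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.
\end{thebibliography}

\appendix
\section{Proofs for the Grid Compilers}

\subsection{Proof of Lemma~\ref{lem:growth}}
\label{app:growth}

Intervals below consist of integers. Call a Hamiltonian path of a rectangle \emph{framed} if it starts at $o$ and repeatedly appends a complete row or column to the rectangle covered so far. A framed path ends at a corner. It is a growth order, because each appended site has a neighbor in the previous rectangle that is closer to $o$.

\smallskip\noindent\emph{Rectangles.}
We show by induction that a rectangle with at least two rows and two columns has a framed path from each feasible site $o$. Place $o$ at $(0,0)$.

First let $o$ be on the boundary, so that up to symmetry the rectangle is $[0,n-1]\times[-b,a]$. If $n$ is even, snake through the columns of $[0,n-1]\times[-b,0]$, ending at $(n-1,0)$, and then through rows $1,\dots,a$. If $n$ is odd, feasibility makes $a$ or $b$ even, say $a$. The even construction on the first two columns then ends at $(1,a)$, and we append the remaining columns.

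Now let $o$ be interior. Removing the boundary ring preserves feasibility. If at least two rows and two columns remain, take a framed path of the remainder and append the four sides in turn. Otherwise the rectangle is $[-1,1]\times[-b,a]$ up to symmetry, and feasibility makes $a$ or $b$ odd, say $a$. The even construction on columns $0,1$ ends at $(0,a)$, and we append column $-1$.

\smallskip\noindent\emph{Products.}
Let a box $Q$ have a growth order $u_0,\dots,u_{n-1}$ with $n\ge2$. We extend it in two ways.
\begin{enumerate}[label=(P\arabic*),itemsep=1pt]
\item If $Q'$ has a growth order, list the copies $\{u_i\}\times Q'$ in turn, traversing them alternately forward and backward. This is a growth order of $Q\times Q'$. The required neighbor comes from the order of $Q'$ in the first copy, and from the order of $Q$ in the others.
\item If one of $n,a,b$ is even and $a+b\ge1$, then $(0,0)$ is feasible in $[0,n-1]\times[-b,a]$. Map a framed path by $(i,t)\mapsto(u_i,t)$. This is a growth order of $Q\times[-b,a]$. A site of an appended row uses its neighbor in the adjacent covered row. A site $(u_i,t)$ of an appended column uses $(u_{i'},t)$, where $u_{i'}$ is an earlier and closer neighbor of $u_i$.
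\end{enumerate}

If $m$ is even, start with two coordinates and add the rest by (P2). If $m$ is odd, a feasible $o$ has an even number of odd coordinates. Pair them. Each pair is feasible in its square, and (P1) combines the squares. If there are no odd coordinates, start with any two coordinates. Every remaining coordinate of $o$ is even, so (P2) adds it. \qed

\subsection{Wiring a fold}
\label{app:fold}

Both steps of the induction for Lemma~\ref{lem:module} connect sites to the spine in the same way. The connections are spaced according to
\[
S=\{c\,2^i+\epsilon:\ 0\le c\le7,\ i\ge1,\ \epsilon\in\{0,1\}\}.
\]
This set contains $0,\dots,15$ and has boundedly many elements in each interval $[2^j,2^{j+1})$. For every nonnegative integer $k\notin S$ there is $k'\in S$ with
\begin{equation}
16\le k'<k,\qquad k'\equiv k\pmod2,\qquad 2(k-k')+4\le k/2.
\label{eq:S}
\end{equation}
Indeed, choose $i\ge2$ with $4\cdot2^i\le k<8\cdot2^i$, and put $k'=2^i\lfloor k/2^i\rfloor+(k\bmod2)$. Then $k-k'\le2^i-2$.

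Write $b=n_q\ge11L$, and $(u,t)=u+te_q$ for $u\perp e_q$. Suppose the backbone ends with the spine $(0,b),\dots,(0,0)$. Let $e\perp e_q$ be a unit vector, and let $\Pi$ be the set of even heights or the set of odd heights in $[0,b]$. Call $(e,\Pi)$ a \emph{fold} if the backbone contains, in increasing order of $t\in\Pi$, the paths
\[
(3e,t)\to(2e,t)\to(e,t)\to(e,t+1)\to(2e,t+1)\to(3e,t+1).
\]
For $t=b$ the path instead continues from $(e,b)$ to the spine. Define the \emph{exit heights}
\[
X=\{L,L+1\}\cup\{t\in[L,b]:b-t\in S\}.
\]
To \emph{wire} the fold, add the following shortcuts for each $t\in\Pi$ with $t\ge2$:
\[
\begin{array}{ll}
(e,t)\Rightarrow(0,t)&\text{if }t\in X\text{ and }t<b,\\
(3e,t-1)\Rightarrow(3e,t)&\text{if }t\in X\text{ or }t<L,\\
(e,t-1)\Rightarrow(e,t)&\text{if }t\notin X\text{ and }t\ge L.
\end{array}
\]
They point forward and form a matching. They avoid height $0$ and the spine below height $L$. Define the \emph{excess} of a site by $\xi(v)=\hop(v,0)-|v|$.

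\begin{lemma}[Wired folds]
\label{lem:fold}
For every $t\in\Pi$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\xi(e,t)\le(b-t)/2$, and $\xi(e,t)=0$ if $t\in X$;
\item $\hop((e,t),0)\le4L+5$ if $t<L$;
\item $(e,t)$ is reached from $(e,\min\Pi)$ within $t+O(L+\log b)$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Climbing from $(e,t-2)$ to $(e,t)$ takes six steps if $t\in X$ or $t<L$, and two steps otherwise. Since $|X|=O(\log b)$, this gives (iii).

To reach $0$, climb to the first $t'\ge t$ in $X\cap\Pi$, step to the spine, and descend. If $t\in X$ the excess is $0$. If $t\ge L$ and $t\notin X$, it is at most $2(t'-t)+4$, and \eqref{eq:S} with $k=b-t$ bounds this by $(b-t)/2$. If $t<L$, then $t'\le L+1$ and the route has length at most $3t'+1+t'\le4L+5$. Its excess is at most $4L+4\le5L\le(b-t)/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:module}}
\label{app:module}

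We use induction on $d$, for all $p,q,L$ at once.

\smallskip\noindent\emph{Base case $d=2$: construction.}
Write $(x,t)=xe_p+te_q$, $a=n_p$ and $b=n_q$. Set aside the spine $x=0$ and the corner square $Z=\{a-1,a\}\times\{b-1,b\}$. A \emph{row} consists of the remaining sites of one height.

Traverse the rows from the bottom, going right in even rows and left in odd rows. Since $b$ is odd, this ends at $(1,b)$, and we continue down the spine. Insert $Z$ into the first edge of row $b-2$:
\[
(a,b-2)\to(a,b-1)\to(a,b)\to(a-1,b)\to(a-1,b-1)\to(a-1,b-2).
\]
For illustration, the order for $a=b=5$, with the origin at the lower left, is
\[
\begin{matrix}
31&30&29&28&19&18\\
32&25&26&27&20&17\\
33&24&23&22&21&16\\
34&11&12&13&14&15\\
35&10&9&8&7&6\\
36&1&2&3&4&5
\end{matrix}
\]
Define the \emph{slack} of $(x,t)$ by $\sigma=a+b-x-t$. Add three groups of shortcuts:
\begin{itemize}[itemsep=0pt]
\item the wiring of the fold $(e_p,\text{odd heights})$;
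\item $(a,t)\Rightarrow(a-1,t)$ for $t=b-2$ and $t=b-1$;
\item a \emph{rung} $(x,t)\Rightarrow(x,t+1)$ at each site of an even row, other than its last site, for which $x\ge4$ and either $x=4$ or $\sigma\in S\setminus\{4\}$.
\end{itemize}

The first group lies in $x\le3$. A rung could meet the second group only from $(a,b-3)$, which is last in its row, or from $(a-1,b-3)$, which has slack $4$. So the shortcuts form a matching. At most $\sigma+1$ sites have slack $\sigma$, so their number is
\[
O(b)+\sum_{\sigma\in S,\ \sigma\le a+b}(\sigma+1)=O(\nu).
\]
This proves (a), and (b) holds by construction.

\smallskip\noindent\emph{Base case: distances.}
For (c) we must show $\xi\le\sigma$ at every site. Spine sites have excess $0$. A site of an odd row $t$ moves left to $(1,t)$, using the shortcut past $Z$ if necessary. By Lemma~\ref{lem:fold} its excess is at most $(b-t)/2$, and it is $0$ when $b-t\le15$. The sites of $Z$ reach $(a-1,b-2)$ by steps toward the origin, so they also have excess $0$.

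A site $(x,t)$ of an even row moves $j\ge0$ steps right, to the first rung or the end of its row, and then one step up. Its excess is at most $2j+2$ plus the bound for row $t+1$.
\begin{itemize}[itemsep=0pt]
\item Suppose $\sigma\le15$. Then $x\ge4$, row $t+1$ has excess $0$, and $\sigma\ge3$ because $Z$ was set aside. We have $j=0$, except that $j=1$ when $\sigma=4$. Hence $2j+2\le\sigma$.
\item Suppose $\sigma\ge16$. Row $t+1$ contributes at most $\sigma/2$. If $x\le4$ or $\sigma\in S$, then $j\le3$ and $2j+2\le\sigma/2$. Otherwise \eqref{eq:S} with $k=\sigma$ gives $2j+2\le\sigma/2$.
\end{itemize}
The input $(1,0)$ reaches $(1,1)$ in seven steps through the rung at $x=4$. So $\hop(e_p,0)\le4L+12$, which completes (c).

For (d), Lemma~\ref{lem:fold}(iii) shows that the input reaches each $(1,t)$ within $t+O(L+\log\nu)$ steps. Sites of even rows are then reached by moving right. For even $t$, the site $(x,t+1)$ is reached from $(x,t)$ in $2j+1\le\sigma$ steps, with $j$ and $\sigma$ as above. The sites of $Z$ take at most four further steps. The spine is reached through its top within $2b+O(L+\log\nu)$ steps, and $2b\le a+b+2$. This proves (d).

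\smallskip\noindent\emph{Inductive step.}
Let $d\ge3$, $r\notin\{p,q\}$ and $b=n_q$. Slice $B$ into layers of height $t=0,\dots,b$ in direction $q$. Put a $(p,r)$-module in each even layer and an $(r,p)$-module in each odd layer. Take these modules with parameter $4$ in place of $L$, and delete their origins.

An even layer runs from $(e_p,t)$ to $(e_r,t)$, and an odd layer from $(e_r,t)$ to $(e_p,t)$. The layers therefore concatenate from bottom to top. The end of the top layer is adjacent to $(0,b)$, and we continue down the spine.

By (b) for the layers, $(e_r,\text{even heights})$ and $(e_p,\text{odd heights})$ are folds, and their sites are free. Wire both with parameter $L$. They meet the spine at heights of different parity, so the shortcuts still form a matching. Property (b) follows. So does (e), since the only new shortcut at height $0$ or $1$ is $(3e_r,1)\Rightarrow(3e_r,2)$.

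This step adds at most two shortcuts per layer, that is, at most $2/\nu^{d-1}$ per site. The base contributes $O(1/\nu)$ per site, and summing over the dimensions gives (a).

The deleted origin of a layer was free, so its only in-neighbor was the last remaining site $(e,t)$. By (c) for the layer, each of its sites reaches $(e,t)$ within $|n|-b-1$ steps. By Lemma~\ref{lem:fold}(i),
\[
\hop((e,t),0)\le1+t+(b-t)/2\le1+b.
\]
The total is at most $|n|$, and spine sites need at most $b$ steps. The input crosses layer $0$ within $20(d-1)+15$ steps. Lemma~\ref{lem:fold}(ii) then gives $\hop(e_p,0)\le20d+4L$, which completes (c).

Finally, the input reaches the ends of layers $0$ and $1$ in $O(d)$ steps. By Lemma~\ref{lem:fold}(iii) it reaches the start and the end of layer $t$ within $t+O_d(L+\log\nu)$ steps. Property (d) for that layer gives (d) for its sites. The spine is reached within $2b+O_d(L+\log\nu)$ steps, and $2b\le|n|$. \qed

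\begin{remark}[Routes with few shortcuts]
\label{rem:variant}
Take $X=[L,b]$ in every fold. The bound $|X|=O(\log b)$ was used only for Lemma~\ref{lem:fold}(iii) and for (d), so (a), (b), (c) and (e) still hold. A route now climbs a fold only from a height below the parameter of that fold. The routes constructed for (c) therefore use $O(L)$ shortcuts in the outermost fold, $O(1)$ in each lower dimension, and $O(1)$ within the planar rows. The total is $O(d+L)$, as used in Corollary~\ref{cor:tradeoff}.
\end{remark}

\end{document}
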